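# DATA-DRIVEN BLOCK THRESHOLDING OF CLUSTERED SIGNALS AND THE PRIME NUMBER THEOREM

Claude

*Autonomous unpublished manuscript*

The SureBlock estimator of Cai and Zhou lets the data choose the size and threshold of consecutive blocks starting at the first coordinate. We study how much any such choice can gain when a normal mean in $\mathbb R^d$ consists of $k=d^{\beta+o(1)}$ clusters of length at most $\ell=(\log d)^{\gamma+o(1)}$, where $\ell\ge2$ and $0\le\gamma<\beta<1$. Asymptotically, in units of $k\log(d/k)$, the minimax risk is 2 and the best fixed block size gives 4. The best data-driven block size gives at least 3.7, and gives less than 4 if and only if $\gamma<\gamma_0\approx0.372$. We find the exact constant when $\ell\to\infty$, and also when the clusters have squared norm at most $4\log(d/k)$. It is governed by the prime number theorem. If $\beta>1/2$, SureBlock attains this constant, and becomes sharp minimax when the origin of the blocks is tuned as well.

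## 1. Introduction

Consider the Gaussian model for one resolution level of a wavelet transform,

$$x_i=\theta_i+z_i,\qquad z_i\stackrel{\rm i.i.d.}{\sim}N(0,1),\qquad i=1,\dots,d, \tag{1}$$

with risk $R(\hat\theta,\theta)=E\|\hat\theta-\theta\|^2$. Large wavelet coefficients tend to occur side by side, and block thresholding exploits this by pooling neighbors. See Hall, Kerkyacharian and Picard (1999). The BlockJS estimator of Cai (1999) uses, at sample size $n$, blocks of size $\log n$ and the threshold $\lambda_*\log n$, where $\lambda_*=4.50524\ldots$ solves $\lambda-\log\lambda=3$. Cai and Zhou (2009) select both parameters by Stein's unbiased risk estimate (SURE). Their estimator, SureBlock, mimics the best block size and threshold and is sharp adaptive over a range of Besov bodies.

Besov bodies are invariant under permutations within a level, so they do not measure how well clustering is exploited. Indeed Zhang (2005) attains their exact minimax risks without using adjacency. Exact results for block sparse vectors, such as those of Donoho, Johnstone and Montanari (2013), take the clusters to be aligned with the blocks. Clusters at arbitrary positions have been studied in detection and identification by Arias-Castro, Donoho and Huo (2005), Jeng, Cai and Li (2010) and Kou and Walther (2019), whose methods are not tied to one partition. We know of no earlier sharp lower bound for such signals that covers all data-driven block sizes.

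In the present paper we show that the sharp adaptivity of SureBlock cannot be extended to short clusters by any method of tuning. The obstacle is arithmetic. Blocks of size $L$ separate coordinates $N$ and $N+1$ exactly when $L$ divides $N$. By the prime number theorem, the least common multiple of $1,\dots,K$ is $e^{K(1+o(1))}$. There is therefore room for $k$ pairs that are split by every block size up to about $\log(d/k)$. This is also the size at which the noise in a block begins to affect the risk constant.

The interaction of these two effects can be computed. Suppose that the clusters have bounded length $\ell\ge2$ and a common squared norm $a\log(d/k)$, and that $k$ is a fractional power of $d$. Then some data-driven rule improves on the maximum risk of the zero estimator by a constant factor if and only if

$$a>\lambda_*-1=3.50524\ldots$$

So the constant of BlockJS appears as a phase boundary, although the block size is free. Below the boundary, no other monotone shrinkage function helps.

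Section 2 states the minimax results. Section 3 treats SureBlock and a version with a tuned origin, and Section 4 gives a consequence for function estimation. All proofs are in Section 5.

## 2. Estimation of a clustered normal mean

**2.1. Estimators and parameter spaces.** Given $1\le L\le d^{1/2}$ and an offset $s\in\{0,\dots,L-1\}$, cut $\{1,\dots,d\}$ between $N$ and $N+1$ whenever $N\equiv s \pmod L$. On each resulting block $B$, including a short block at either end, put $S_B^2=\|x_B\|^2$ and

$$\hat\theta_B(\lambda,L,s)=(1-\lambda/S_B^2)_+\,x_B,\qquad\lambda\ge0 .$$

The family of Cai and Zhou (2009) is $\hat\theta(\lambda,L)=\hat\theta(\lambda,L,0)$.

Write $\Lambda=\log(d/k)$. We assume throughout that $d\to\infty$, that $\ell\ge2$, and that

$$\frac{\log k}{\log d}\to\beta,\qquad\frac{\log\ell}{\log\Lambda}\to\gamma,\qquad0\le\gamma<\beta<1. \tag{2}$$

Bounded $\ell$ corresponds to $\gamma=0$. Set $b=1/(1-\gamma)$.

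The *energy* of a vector is its squared norm divided by $\Lambda$. For a fixed nonempty $\mathcal A\subset[0,\infty)$, let $\Theta(\mathcal A)$ consist of the vectors that vanish outside $k$ disjoint intervals of length at most $\ell$, called clusters, and have energy in $\mathcal A$ on each cluster. Write $\Theta=\Theta([0,\infty))$. We compare three minimax risks:

- $R^*$, among all estimators;
- $R_D^*$, among estimators $\hat\theta(\hat\lambda,\hat L)$ with arbitrary data-driven, possibly randomized, $(\hat\lambda,\hat L)$;
- $R_F^*$, among those for which $\hat L$ is nonrandom.

In each case the rule may depend on the parameter space.

**2.2. Minimax risks.** Let $H(c,u)=u-c\log(1+u/c)$, with $H(0,u)=u$, and let $h(c)$ be the positive root of $H(c,h)=2$. Thus $h(0)=2$ and $h(1)=\lambda_*-1$. Define

$$\rho_c(a)=\min\Big\{a,\frac{ca+h(c)^2}{c+a}\Big\},\qquad w_c(a)=\max_{0\le y\le a}\{\rho_c(y)+\rho_c(a-y)\},$$

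with $\rho_0(0)=0$. For blocks of size $c\Lambda$, an intact cluster of energy $a$ will cost $\rho_c(a)\Lambda$, and a cluster cut in the worst place will cost $w_c(a)\Lambda$. Put

$$J(\mu,a,\varphi)=\int_0^\infty\{(1-\varphi(c))\rho_c(a)+\varphi(c)w_c(a)\}\,\mu(c)\,dc,\qquad
\kappa_\gamma(\mathcal A)=\inf_\mu\sup_{a\in\mathcal A,\ \varphi}J(\mu,a,\varphi).$$

Here $\mu$ ranges over compactly supported probability densities on $[0,\infty)$, and $\varphi$ over measurable functions with

$$0\le\varphi\le1,\qquad\int_0^\infty\varphi(c)\,dc\le b .$$

One may read $\mu$ as the law of $L/\Lambda$, and $\varphi(c)$ as the proportion of primes near $c\Lambda$ that cut a given cluster.

**Theorem 1.** *Under (2), $R_D^*(\Theta(\mathcal A))\le(\kappa_\gamma(\mathcal A)+o(1))k\Lambda$. If $\ell\to\infty$ or $\mathcal A\subset[0,4]$, then equality holds, and moreover*

$$\sup_{\theta\in\Theta(\mathcal A)}E\inf_{\lambda,L}\|\hat\theta(\lambda,L)-\theta\|^2\ge(\kappa_\gamma(\mathcal A)+o(1))k\Lambda. \tag{3}$$

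The lower bound (3) applies even to a rule that sees both $x$ and $\theta$. The upper bound is attained by a random prime block size drawn without looking at the data.

Let $c_0\approx1.592$ solve $h(c_0)=4$, and put $\gamma_0=1-1/c_0\approx0.372$.

**Theorem 2.** *Assume (2).*

(a) *$R^*(\Theta)\sim2k\Lambda$.*

(b) *$R_F^*(\Theta)\sim4k\Lambda$.*

(c) *If $\gamma\ge\gamma_0$, then $R_D^*(\Theta)\sim4k\Lambda$. If $\gamma<\gamma_0$, then*

$$3.7\le\liminf\frac{R_D^*(\Theta)}{k\Lambda}\le\limsup\frac{R_D^*(\Theta)}{k\Lambda}<4 .$$

Choosing the block size from the data thus closes at most 15 percent of the gap between $R_F^*$ and $R^*$.

For clusters of a common energy at most 4 the constant is explicit. Set $a_*=\min\{4,h(b)\}$. Let $\hat\theta(\psi,L)$ be the estimator equal to $\psi(S_B^2)x_B$ on each block, with offset zero, where $\psi:[0,\infty)\to[0,1]$ is nondecreasing.

**Theorem 3.** *Assume (2).*

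(a) *If $0<a\le a_*$, then $\kappa_\gamma(\{a\})=a$, the constant of the zero estimator. If $a>a_*$, then $\kappa_\gamma(\{a\})<a$. For $a_*<a\le4$, it is the unique $v<a$ satisfying*

$$\int_{\{c:\ \rho_c(a)<v\}}\frac{v-\rho_c(a)}{a-\rho_c(a)}\,dc=b. \tag{4}$$

(b) *For fixed $\bar a<a_*$, uniformly in $0<a\le\bar a$,*

$$\sup_{\theta\in\Theta(\{a\})}E\inf_{\psi,L}\|\hat\theta(\psi,L)-\theta\|^2\ge(a-o(1))k\Lambda .$$

**Remark.** For bounded $\ell$ and unrestricted energies, we bracket the constant as in Theorem 2(c) but do not identify it. All results are first-order asymptotics, and convergence may be slow.

## 3. SureBlock and a version with a tuned offset

Put $D=d^{1/2}\log_2^{3/2}d$. If $\|x\|^2-d\le D$, the SureBlock estimator $\hat\theta^*$ is $\hat\theta(2\log d,1)$. Otherwise it minimizes SURE over $1\le L\le d^{1/2}$ and $(L-2)_+\le\lambda\le2L\log d$. A short block enters SURE with its actual length.

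Define $\hat\theta^\circ$ in the same way, minimizing over the offset $s$ as well. Moving a grid to reduce alignment effects is a familiar idea; see Coifman and Donoho (1995), Hall, Penev, Kerkyacharian and Picard (1997) and the overlapping blocks of Cai and Silverman (2001).

**Proposition 1.** *There is an absolute constant $K$ such that, for $d\ge4$ and every $\theta\in\mathbb R^d$, the risk of each of $\hat\theta^*$ and $\hat\theta^\circ$ exceeds the least risk of a fixed rule in its search range by at most $Kd^{1/2}(\log d)^{3/2}$.*

In our normalization, Theorem 1(a) of Cai and Zhou (2009) has remainder of order $d^{3/4}(\log d)^{5/2}$. We follow their uniform deviation approach, which goes back to Donoho and Johnstone (1995).

**Theorem 4.** *Assume (2) with $\beta>1/2$.*

(a) *If $\ell\to\infty$ or $\mathcal A\subset[0,4]$, then $\sup_{\Theta(\mathcal A)}R(\hat\theta^*,\theta)=(\kappa_\gamma(\mathcal A)+o(1))k\Lambda$.*

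(b) *$\sup_\Theta R(\hat\theta^\circ,\theta)\sim R^*(\Theta)$.*

In this range SURE is an optimal way to tune the original family. One more tuning parameter removes the inefficiency, without knowledge of $k$ or $\ell$.

## 4. A consequence for wavelet estimation

Suppose we observe $y_{j,i}=\theta_{j,i}+n^{-1/2}z_{j,i}$ for $j\ge0$ and $1\le i\le2^j$. Fix $\alpha,M>0$, $0<\beta<1$ and $\ell\ge2$. Let $\mathcal F$ consist of the sequences whose $j$th level is supported on $k_j=\lfloor2^{\beta j}\rfloor$ disjoint intervals of length at most $\ell$, each with squared norm at most $M_j^2=M^22^{-j(2\alpha+1)}$. This models Hölder singularities on a set of dimension $\beta$.

Let $R_n^*(\mathcal F)$ be the minimax risk under total squared error. Let $R_n^B(\mathcal F)$ be the minimax risk among estimators of the form $\hat\theta(\psi_j,L_j)$ at each level, where $\psi_j$ and $L_j\le2^{j/2}$ may depend on all the data.

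**Corollary 1.** *With $\tau=2/(\lambda_*-1)\approx0.571$, as $n\to\infty$,*

$$R_n^B(\mathcal F)\ge(1+o(1))R^*_{\tau n}(\mathcal F),\qquad\liminf R_n^B(\mathcal F)/R_n^*(\mathcal F)>1 .$$

Over $\mathcal F$, any such block rule is therefore matched by an optimal estimator with about 57 percent of the sample size.

## 5. Proofs

**5.1. Notation and preparatory results.** We first reduce the risk to a deterministic function of the cluster positions, and then determine which positions are available.

**Lemma 1.** *The function $h$ is continuous and increases strictly to infinity. The function $\rho_c$ is subadditive and bounded by $\max\{c,h(c)\}$. Both $\rho_c(a)$ and $w_c(a)$ are jointly continuous and nondecreasing in $c$, and on compact sets of $c$ they are continuous in $c$ uniformly in $a$. Finally, $w_c(a)=2\rho_c(a/2)=a$ for $a\le4$, and $w_c\le2\rho_c$ for $c\ge7$.*

*Proof.* For $u>0$, $H(c,u)$ increases strictly in $u$ and decreases strictly to zero in $c$. This gives the claims about $h$. We have $\rho_c(a)=a$ for $a\le h=h(c)$, while for $a\ge h\ge2$,

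$$\rho_c(a)=a-\frac{a^2-h^2}{c+a}=c+\frac{h^2-c^2}{c+a}.$$

These formulas give the bound, the monotonicity, the continuity and the value of $w_c(a)$ for $a\le4$. Subadditivity holds because $\rho_c(a)/a$ is nonincreasing. If $c\ge7$, then $H(c,c)>2$. Hence $h(c)<c$, so $\rho_c$ is nondecreasing and $w_c\le2\rho_c$. ∎

For a block size $L$, write $c_L=(L-1)/\Lambda$ and $\lambda_L(t)=L-1+t\,h(c_L)\Lambda$.

**Lemma 2.** *Fix $C>0$ and a positive $t\ne1$. There is $\sigma>0$ such that, for large $d$, all $L\le C\Lambda$ and $\nu\in\{L,L+2\}$, the probability $P(\chi^2_\nu>\lambda_L(t))$ is at most $e^{-(1+\sigma)\Lambda}$ if $t>1$, and at least $e^{-(1-\sigma)\Lambda}$ if $t<1$.*

*Proof.* For $y>\nu$ put $q=(y/\nu)^{\nu/2}e^{-(y-\nu)/2}$. Chernoff's bound gives $P(\chi^2_\nu>y)\le q$. Integrating the density over $[y,y+1]$ and using $\Gamma(\nu/2)\le K(\nu/2e)^{\nu/2}$ gives a lower bound of order $q/y$. The probability is therefore $\exp\{-\Lambda(H(c_L,th(c_L))/2+o(1))\}$, uniformly in $L$. The function $H(c,th(c))/2-1$ is continuous on $[0,C]$ and has the sign of $t-1$. ∎

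Define

$$\Phi(\theta,L,s)=\sum_B\rho_{c_L}(\|\theta_B\|^2/\Lambda),\qquad\Phi(\theta,L)=\Phi(\theta,L,0),$$

so that $\Lambda\Phi\le\|\theta\|^2$. Call $\theta\in\Theta$ *spread* if its clusters lie in $[1,d/2]$, are more than $\Lambda^2$ apart, and have energies at most a fixed constant $\bar a$. For such $\theta$, a block of size $L\le\Lambda^2$ meets at most one cluster.

**Proposition 2.** (a) *For fixed $C$ and $t>1$, uniformly in $\theta\in\Theta$, $\ell\le L\le C\Lambda$ and $s$,*

$$R(\hat\theta(\lambda_L(t),L,s),\theta)\le t^2\Lambda\Phi(\theta,L,s)+o(k\Lambda).$$

(b) *Uniformly over spread $\theta$, with probability tending to one, for all $\lambda$ and $L$,*

$$\|\hat\theta(\lambda,L)-\theta\|^2\ge\begin{cases}\Lambda\Phi(\theta,L)-o(k\Lambda),&L\le\Lambda^2,\\ \|\theta\|^2-o(k\Lambda),&L>\Lambda^2.\end{cases}$$

(c) *Suppose also that, for a fixed $t_0\in(0,1)$, every block of every size $L\le\Lambda^2$ has energy at most $t_0h(c_L)$. Then, uniformly and with probability tending to one, $\|\hat\theta(\psi,L)-\theta\|^2\ge\|\theta\|^2-o(k\Lambda)$ for all $\psi$ and $L$.*

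*Proof.* Call a block of full length *active* if $\theta_B\ne0$ and *null* otherwise. For an active block, let $z_B'$ be the point nearest to $z_B$ in $\{u:u\perp\theta_B,\ \|u\|^2=L-1\}$, and put $r_B=\|z_B-z_B'\|$. Then

$$Er_B^2=1+E(\chi_{L-1}-\sqrt{L-1})^2\le3 .$$

Let $r^2=\sum_Br_B^2$, summed over active blocks. If $z_B$ is replaced by $z_B'$, the loss on $B$ becomes the nonrandom quantity

$$F_B(\lambda)=\omega^2\|\theta_B\|^2+(1-\omega)^2(L-1),\qquad\omega=\min\Big\{1,\frac{\lambda}{\|\theta_B\|^2+L-1}\Big\}.$$

The James–Stein map is 2-Lipschitz. Hence, simultaneously for all $\lambda$,

$$\bigg|\Big(\sum_{\rm active}\|\hat\theta_B-\theta_B\|^2\Big)^{1/2}-\Big(\sum_{\rm active}F_B(\lambda)\Big)^{1/2}\bigg|\le2r. \tag{5}$$

The function $F_B$ is nondecreasing on $\lambda\ge L-1$. If $B$ has energy $a$ and $c=c_L$, substitution gives

$$F_B(\lambda_L(t))=\Lambda\min\Big\{a,\frac{ca+t^2h(c)^2}{c+a}\Big\}, \tag{6}$$

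which lies between $\Lambda\rho_c(a)$ and $t^2\Lambda\rho_c(a)$.

(a) There are at most $2k$ active blocks, so $Er^2\le6k$ and $\Phi=O(k)$. By (5) and (6), these blocks contribute at most $t^2\Lambda\Phi+o(k\Lambda)$. By Lemma 2, the null blocks contribute at most

$$(d/L)\,E[\chi_L^2;\ \chi_L^2>\lambda_L(t)]=d\,P(\chi^2_{L+2}>\lambda_L(t))=o(k).$$

The two short blocks contribute $O(\Lambda)$, because $\|\hat\theta_B-x_B\|^2\le\lambda$.

(b) There are at most $k\ell=o(k\Lambda)$ active blocks, and $r$ is a 1-Lipschitz function of $z$. Gaussian concentration and a union bound show that, with probability tending to one,

$$r\le\sqrt{3k\ell}+\sqrt{2\log d}=o(\sqrt{k\Lambda})\qquad\text{for all }L\le d^{1/2}. \tag{7}$$

Fix $\varepsilon\in(0,1/2)$ and set $C=2\bar a/\varepsilon$. If $L>C\Lambda$, then for large $d$,

$$\|\theta_B\|^2\le\bar a\Lambda(1+L/\Lambda^2)\le\varepsilon(L-1).$$

Minimizing over all real $\omega$ gives $F_B\ge\|\theta_B\|^2/(1+\varepsilon)$. By (5) and (7), the loss is at least $\|\theta\|^2/(1+\varepsilon)-o(k\Lambda)$.

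If $L\le C\Lambda$, there are at least $d/(3L)$ null blocks. Lemma 2, Chebyshev's inequality and a union bound give $\sigma>0$ such that, with probability tending to one, for all these $L$,

$$\text{at least }ke^{\sigma\Lambda}\text{ null blocks have }S_B^2>\lambda_L(1-\varepsilon). \tag{8}$$

If $\lambda\le\lambda_L(1-2\varepsilon)$, each of them has loss $(S_B^2-\lambda)^2/S_B^2\ge1$ for large $d$, and the total exceeds $\|\theta\|^2$. For larger $\lambda$, (5)–(7) bound the loss below by $(1-2\varepsilon)^2\Lambda\Phi-o(k\Lambda)$. Since $\Lambda\Phi\le\|\theta\|^2\le\bar ak\Lambda$ and $\varepsilon$ is arbitrary, (b) follows.

(c) Take also $\varepsilon<1-t_0$, and write $\psi_B=\psi(S_B^2)$. On an active block,

$$\|\psi_Bx_B-\theta_B\|\ge\{(1-\psi_B)^2\|\theta_B\|^2+\psi_B^2(L-1)\}^{1/2}-r_B. \tag{9}$$

This handles $L>C\Lambda$ as before. For $L\le C\Lambda$, put $\psi_0=\psi(\lambda_L(1-\varepsilon))$. By (8), either the loss exceeds $\|\theta\|^2$ or $\psi_0^2\le\bar a\Lambda e^{-\sigma\Lambda}\to0$.

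An active block with $S_B^2>\lambda_L(1-\varepsilon)$ has

$$r_B\ge\sqrt{\lambda_L(1-\varepsilon)}-\sqrt{\lambda_L(t_0)},$$

which is at least a positive constant times $\sqrt\Lambda$. By (7) there are $o(k)$ such blocks, and they carry $o(k\Lambda)$ of $\|\theta\|^2$. All other active blocks have $\psi_B\le\psi_0$. Now apply (9), (7) and Minkowski's inequality. ∎

For the next two lemmas fix $0<\eta<C$, and let $\mathcal P$ be the set of primes in $(\eta\Lambda,C\Lambda]$. We use the prime number theorem in the following form: for fixed $0\le u<v$, the interval $(u\Lambda,v\Lambda]$ contains $(v-u+o(1))\Lambda/\log\Lambda$ primes.

**Lemma 3.** *Let $b'>b$. Only $o(k)$ integers $1\le N\le d$ are such that at least $b'\Lambda/\log\Lambda$ primes of $\mathcal P$ divide $N(N+1)\cdots(N+\ell-1)$.*

*Proof.* Since $\gamma<\beta$, we may decrease $b'$ so that $\gamma b'<\beta/(1-\beta)$. Let $m=\lceil b'\Lambda/\log\Lambda\rceil$. Choose $m$ primes and, for each, the factor that it divides. The Chinese remainder theorem bounds the count by

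$$2^{|\mathcal P|}\ell^m\{d(\eta\Lambda)^{-m}+1\}=ke^{(1-b'/b+o(1))\Lambda}+e^{(\gamma b'+o(1))\Lambda}.$$

Both terms are $o(k)$, as $\log k\sim\beta\Lambda/(1-\beta)$. ∎

Say that $L$ *cuts* the interval $\{N+1,\dots,N+\ell\}$ *at* $u\in\{1,\dots,\ell-1\}$ if $L$ divides $N+u$. Put $m_0=\lceil C/\eta\rceil!$.

**Lemma 4.** *Fix $\delta,b'>0$ with $\eta+b'/b<1$. For each $i\le k$, suppose we are given:*

- *a position $u_i\in\{1,\dots,\ell-1\}$;*
- *a set $\mathcal P_i\subset\mathcal P$ with $|\mathcal P_i|\le b'\Lambda/\log\Lambda$;*
- *for each $p\in\mathcal P_i$, a set $U_{ip}\subset\{1,\dots,\ell-1\}$ of at least $\delta\ell$ positions congruent to $u_i$ modulo $m_0$.*

*For large $d$ there are $k$ intervals of length $\ell$ in $[1,d/2]$, more than $\Lambda^2$ apart, with the following property for every $i$ and every $L\le C\Lambda$. If $L$ has no prime factor in $\mathcal P$, it cuts the $i$th interval at $u_i$. If $L$ is a multiple of some $p\in\mathcal P_i$, it cuts that interval at a point of $U_{ip}$.*

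*Proof.* Let $Q$ be the least common multiple of the integers $L\le C\Lambda$ with no prime factor in $\mathcal P$. Each prime up to $\eta\Lambda$ contributes a factor at most $C\Lambda$, so $\log Q\le(\eta+o(1))\Lambda$. Impose

$$N\equiv-u_i\pmod Q,\qquad -N\in U_{ip}\pmod p\quad(p\in\mathcal P_i).$$

The product of these coprime moduli is at most $e^{(\eta+b'+o(1))\Lambda}=o(d)$, because $\eta+b'<b<1/(1-\beta)$. Also $\ell<p$, so the elements of $U_{ip}$ are distinct modulo $p$. The number of solutions in $[0,d/4]$ is therefore at least

$$\frac d{8Q}\Big(\frac{\delta\ell}{C\Lambda}\Big)^{|\mathcal P_i|}\ge ke^{(1-\eta-b'/b-o(1))\Lambda}.$$

Each interval already placed excludes at most $3\Lambda^2$ values of $N$, so the intervals can be chosen one at a time.

The first property is immediate. For the second, let $L=mp$ and take $u\in U_{ip}$ with $p\mid N+u$. Since $m\le C/\eta$, it divides both $Q$ and $m_0$, and hence divides $N+u$. It is coprime to $p$ for large $d$, so $L\mid N+u$. ∎

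In proving lower bounds we may pass to subsequences on which $\ell$ is constant or tends to infinity. If $\ell$ is constant, we divide the energy of a cluster equally between its first two coordinates and always take $u_i=1$, $U_{ip}=\{1\}$. If $\ell\to\infty$, we divide it equally among all $\ell$ coordinates.

**5.2. Proof of Theorem 1.** Write $\kappa=\kappa_\gamma(\mathcal A)$ and fix $\varepsilon\in(0,1)$. Concentrating $\mu$ near zero shows that $\kappa\le4$.

Given $C$, divide $(0,C]$ into an even number $m$ of cells $I_j=((j-1)\eta,j\eta]$. Take $\eta<\varepsilon/2$ so small that $\rho_c(a)$ and $w_c(a)$ vary by at most $\varepsilon$ when $c\in[0,C]$ moves by $2\eta$. The number $n_j$ of primes with $p/\Lambda\in I_j$ satisfies $n_j\sim\eta\Lambda/\log\Lambda$.

*Upper bound.* Choose $\mu$, supported in some $[0,C]$, with $\sup J<\kappa+\varepsilon$. The expression in braces in $J$ is uniformly bounded on $[0,C]$. By $L^1$ approximation we may thus assume, for small $\eta$, that $\mu$ is constant on each cell and vanishes on $I_1$. Draw $j$ with probability $\int_{I_j}\mu$, draw $L$ uniformly from the corresponding $n_j$ primes, and use the threshold $\lambda_L(1+\varepsilon)$.

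Let $\theta\in\Theta(\mathcal A)$. As $L>\ell$, each cluster is cut at most once. By subadditivity, $\Phi(\theta,L)$ is at most a sum over clusters, with summand $\rho_{c_L}(a)$ for an intact cluster and $w_{c_L}(a)$ for a cut one.

For a given cluster, let $\varphi$ equal on $I_j$, $j\ge2$, the proportion of the $n_j$ primes that cut it, and let $\varphi=0$ elsewhere. Clusters have distinct left endpoints, so by Lemma 3 all but $o(k)$ of them have $\int\varphi\le(1+\varepsilon)b$. The expected summand of such a cluster is at most

$$(1+\varepsilon)J\big(\mu,a,\varphi/(1+\varepsilon)\big)+\varepsilon\le(1+\varepsilon)(\kappa+\varepsilon)+\varepsilon .$$

The other summands are bounded. Apply Proposition 2(a) and let $\varepsilon\to0$.

*Lower bound.* Take $C\ge\max\{14,2b/\varepsilon\}$. A *type* is a pair $(a,\varphi)$ with $a\in\mathcal A$, $\varphi\in[0,1]^m$ and $\eta\sum_j\varphi_j\le b$. Its payoff vector has coordinates

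$$g_j=(1-\varphi_j)\rho_{j\eta}(a)+\varphi_jw_{j\eta}(a).$$

For every probability vector $(\mu_j)$, the supremum over types of $\sum_j\mu_jg_j$ is at least $\kappa$. This follows by using the corresponding step density in $J$, together with monotonicity in $c$. By the separating hyperplane theorem, the convex hull of the payoff vectors meets $[\kappa-\varepsilon,\infty)^m$. Hence some mixture of finitely many types, with average denoted by $\langle\cdot\rangle$, satisfies

$$\langle g_j\rangle\ge\kappa-\varepsilon,\qquad j=1,\dots,m. \tag{10}$$

Assign types to the $k$ clusters in these proportions, up to rounding. For each $j\ge2$, a cluster of type $(a,\varphi)$ receives $\lfloor(1-\varepsilon)\varphi_jn_j\rfloor$ primes from the $j$th cell. Rotate this selection cyclically through the clusters of that type. Each prime in the cell is then received by a proportion $(1-\varepsilon)\varphi_j+o(1)$ of them. The resulting sets $\mathcal P_i$ satisfy the hypothesis of Lemma 4 with $b'=(1-\varepsilon/2)b$.

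Call a position *$c$-good* if the energies $y$ and $a-y$ on its two sides satisfy $\rho_c(y)+\rho_c(a-y)\ge w_c(a)-\varepsilon$. If $\ell$ is constant, then $a\le4$ and position 1 is $c$-good for every $c$. If $\ell\to\infty$, uniform continuity shows that the $c$-good positions contain an interval of length at least a fixed positive multiple of $\ell$, uniformly in $c\le C$. In both cases we may take $u_i$ to be $0$-good and $U_{ip}$ to consist of $c_p$-good positions. Lemma 4 now gives a spread vector $\theta\in\Theta(\mathcal A)$.

Let $L\le\Lambda^2$. By Lemma 1, neither merging pieces of a cluster nor decreasing $c$ can increase its contribution to $\Phi$. There are three cases.

1. Suppose $L\le C\Lambda$ has no prime factor in $\mathcal P$. Every cluster is cut at its $u_i$. Since $w_0(a)\ge g_1-\varepsilon$,
$$\Phi(\theta,L)/k\ge\langle w_0(a)\rangle-\varepsilon-o(1)\ge\kappa-3\varepsilon-o(1).$$

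2. Suppose $L\le C\Lambda$ is a multiple of $p\in\mathcal P$, with $p/\Lambda\in I_j$. Every cluster contributes at least $\rho_{c_p}(a)$, and those that received $p$ contribute at least $w_{c_p}(a)-\varepsilon$. Thus
$$\Phi(\theta,L)/k\ge(1-\varepsilon)\langle g_j\rangle-2\varepsilon-o(1).$$

3. Suppose $L>C\Lambda$. Then $\Phi(\theta,L)/k\ge\langle\rho_C(a)\rangle-o(1)$. For $j>m/2$ we have $j\eta\ge7$, so $g_j\le(1+\varphi_j)\rho_C(a)$. The mean of $\varphi_j$ over these $j$ is at most $2b/C\le\varepsilon$. Averaging (10) over them gives $\langle\rho_C(a)\rangle\ge(\kappa-\varepsilon)/(1+\varepsilon)$.

Since $\|\theta\|^2\ge\Lambda\Phi(\theta,1)$, Proposition 2(b) also covers $L>\Lambda^2$. Letting $\varepsilon\to0$ proves (3). ∎

**5.3. Proof of Theorem 3.** (a) If $a>4$, then $\kappa_\gamma(\{a\})\le4<a$. Suppose $a\le4$, so that $w_c(a)=a$. For $0\le v<a$, let $\varphi_v$ be the integrand in (4), extended by zero, and put $W(v)=\int\varphi_v$.

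If $W(v)\le b$, then $\varphi_v$ is admissible and $J(\mu,a,\varphi_v)\ge v$ for every $\mu$. Thus $\kappa_\gamma(\{a\})\ge v$.

If $W(v)\ge b$, take

$$\mu(c)=\frac{I\{\rho_c(a)<v\}}{Z\,(a-\rho_c(a))},$$

where $Z$ is the normalizing constant. For every admissible $\varphi$,

$$J(\mu,a,\varphi)\le\int\rho_c(a)\mu(c)\,dc+W(v)/Z=v.$$

Thus $\kappa_\gamma(\{a\})\le v$.

The function $W$ is continuous, vanishes at zero, and is strictly increasing where it is positive. As $v\uparrow a$ it tends to the length of $\{c:h(c)<a\}$. This length is at most $b$ exactly when $a\le h(b)$, and (a) follows.

(b) Choose $0<C<b'<b$ with $h(C)>\bar a$, then $0<\eta<\min\{C,1-b'/b\}$, and $\vartheta>1/2$ with $\vartheta\bar a<2$. Apply Lemma 4 with $\mathcal P_i=\mathcal P$, using positions that leave at most a fraction $\vartheta$ of the energy on either side.

For $L\le C\Lambda$, every block has energy at most $\vartheta\bar a<2\le h(c_L)$. For $C\Lambda<L\le\Lambda^2$, every block has energy at most $\bar a$, while $h(c_L)\ge h(C)-o(1)$. Hence Proposition 2(c) applies, uniformly in $a\le\bar a$. ∎

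**5.4. Proof of Theorem 2.** (a) The set $\Theta$ contains all vectors with at most $k$ nonzero entries. When $k/d\to0$, their minimax risk is $(2+o(1))k\log(d/k)$ [Donoho, Johnstone, Hoch and Stern (1992); Johnstone (2019), Chapter 8].

For the upper bound, take $L=\lceil(\ell\Lambda)^{1/2}\rceil$ and a uniform random offset. A cluster is cut with probability at most $\ell/L\to0$, and $\sup_a\rho_{c_L}(a)\to2$. Hence $E\Phi\le(2+o(1))k$. Apply Proposition 2(a) and let $t\downarrow1$.

(b) With $L=\ell$ we have $\Phi\le(4+o(1))k$, which gives the upper bound. Conversely, given $L$, take a spread vector of $k$ pairs $(\sqrt{2\Lambda},\sqrt{2\Lambda})$. If $L\le\Lambda^2$, place each pair across a block boundary, so that $\Phi=4k$. For every $L$, Proposition 2(b) gives the lower bound.

(c) If $\gamma\ge\gamma_0$, then $a_*=4$. The claim follows from Theorems 1 and 3(a) with $\mathcal A=\{4\}$, and from (b).

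For the bound 3.7, it suffices by Section 5.3 to check that $W(3.7)\le1$ when $a=4$. The function $\varphi_{3.7}$ is nonincreasing, and where positive it equals $1-0.3(4+c)/(16-h(c)^2)$. Each lower bound $u$ on $h(c)$ below is verified by $H(c,u)\le2$.

| $c$ | 0 | 0.2 | 0.4 | 0.6 | 0.8 | 1.0 | 1.2 | 1.3 | 1.4 |
|---|---|---|---|---|---|---|---|---|---|
| $h(c)\ge$ | 2 | 2.52 | 2.83 | 3.08 | 3.30 | 3.50 | 3.68 | 3.76 | 3.84 |
| $\varphi_{3.7}(c)\le$ | .900 | .870 | .835 | .789 | .719 | .600 | .366 | .147 | 0 |

The upper Riemann sum is $0.9939<1$.

Finally let $\gamma<\gamma_0$, so that $\kappa_\gamma(\{4\})<4$. Put $G(\mu,a)=\sup_\varphi J(\mu,a,\varphi)$. This is convex in $\mu$, and is bounded and continuous in $a$. Hence there are $\mu_1$ and $\sigma,\delta,K>0$ such that $G(\mu_1,a)\le4-\sigma$ for $|a-4|\le\delta$, and $G(\mu_1,a)\le K$ for all $a$.

Since $\rho_0(y)=\min\{y,4/y\}$, we have $w_0\le4$, and $w_0(a)\le4-\sigma'$ for some $\sigma'>0$ whenever $|a-4|>\delta$. Mix $\mu_1$, with weight $t$, with a density concentrating at zero. This gives

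$$\kappa_\gamma([0,\infty))\le\max\{4-t\sigma,\ (1-t)(4-\sigma')+tK\},$$

which is less than 4 for small $t>0$. The upper bound of Theorem 1 completes the proof. ∎

**5.5. Proofs of Proposition 1 and Theorem 4.** Here $K$ denotes absolute constants. Fix $(L,s)$ and put $\omega_B=\min\{1,\lambda/S_B^2\}$. Then

$$\|\hat\theta-\theta\|^2-\mathrm{SURE}=\|z\|^2-d+2\sum_B\xi_B(\lambda),$$

where

$$\xi_B(\lambda)=-\omega_B(\langle z_B,x_B\rangle-|B|)-2\omega_BI\{S_B^2>\lambda\}.$$

The processes $\xi_B$ are independent, and centered by Stein's identity. Let $\zeta_B$ be the component of $z_B$ along $\theta_B$, or zero if $\theta_B=0$. Since $\|\theta_B\|\le S_B+|\zeta_B|$ and $\omega_BS_B\le\sqrt\lambda$, throughout the search range

$$|\xi_B|\le V_B:=\big|\|z_B\|^2-|B|\big|+(2L\log d)^{1/2}|\zeta_B|+\zeta_B^2+2 .$$

Take $q=2\log d$. Gaussian moment bounds give $\|V_B\|_{L^q}\le K\sqrt L\log d$, and so $\|(\sum_BV_B^2)^{1/2}\|_{L^q}\le K\sqrt d\log d$.

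Symmetrize with independent random signs. Given $z$, the signed sum is piecewise affine in $\lambda$ with at most $d$ breakpoints. Its absolute supremum is thus a maximum over at most $2d+2$ values or one-sided limits. Khintchine's inequality yields

$$\Big\|\sup_\lambda\Big|\sum_B\xi_B(\lambda)\Big|\Big\|_{L^q}\le K(2d+2)^{1/q}\sqrt{qd}\,\log d\le Kd^{1/2}(\log d)^{3/2}.$$

Maximizing over the at most $d$ pairs $(L,s)$ costs a factor $d^{1/q}=\sqrt e$. Since $E\min\mathrm{SURE}\le\inf E\,\mathrm{SURE}$, the SURE minimizer satisfies the asserted bound.

It remains to bound the expected loss of $\hat\theta(2\log d,1)$ on the event $\|x\|^2-d\le D$. At $\theta=0$ this estimator has risk $O(\sqrt{\log d})$. As it is 2-Lipschitz, its risk is $O(D)$ whenever $\|\theta\|^2\le3D$.

If $\|\theta\|^2>3D$, the event requires $2\langle z,\theta\rangle\le-\|\theta\|^2/3$ or $\|z\|^2-d\le-D$. It therefore has probability at most $e^{-D/24}+e^{-D^2/(4d)}$. The loss is at most $2\|z\|^2+4d\log d$, so Cauchy–Schwarz bounds the contribution by a constant. This proves Proposition 1.

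If $\beta>1/2$, the remainder in Proposition 1 is $o(k\Lambda)$. The randomized rules in Sections 5.2 and 5.4(a) have $L\to\infty$ and $L-1\le\lambda=O(\Lambda)$. They are therefore mixtures of rules in the search ranges of $\hat\theta^*$ and $\hat\theta^\circ$, respectively. This gives both upper bounds in Theorem 4. The lower bound in (a) is (3), and that in (b) is trivial. ∎

**5.6. Proof of Corollary 1.** Here $\gamma=0$ and $a_*=\lambda_*-1$. Put $\Lambda_j=\log(2^j/k_j)$ and

$$\Sigma_n(u)=\sum_jk_j\min\{M_j^2,\ u\Lambda_j/n\}.$$

The summands decay geometrically on both sides of the level where the two terms cross. Hence, for fixed $u>0$ and large $n$,

$$\Sigma_n(u)\asymp(u\log n/n)^{1-\beta/(2\alpha+1)}, \tag{11}$$

with constants independent of $u$. Any fixed number of levels contributes $O(1/n)$, which is negligible.

At each level use the better of zero and an estimator from Theorem 2(a). This gives $R_n^*(\mathcal F)\le(1+o(1))\Sigma_n(2)$.

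For the lower bound fix $0<\varepsilon<u<a_*$. At each level with $nM_j^2\ge\varepsilon\Lambda_j$, apply Theorem 3(b) with $a=\min\{u,nM_j^2/\Lambda_j\}$. The class is a product over levels and the infimum in that theorem is inside the expectation, so the bounds add. The omitted levels contribute at most $\Sigma_n(\varepsilon)$ to $\Sigma_n(u)$. Therefore

$$R_n^B(\mathcal F)\ge(1-o(1))\Sigma_n(u)-\Sigma_n(\varepsilon).$$

Use (11) and $\Sigma_n(u)\ge(u/a_*)\Sigma_n(a_*)$, and let $\varepsilon\to0$ and $u\uparrow a_*$. We obtain $R_n^B(\mathcal F)\ge(1+o(1))\Sigma_n(a_*)$. The first claim follows because $\Sigma_n(a_*)=\Sigma_{\tau n}(2)$.

For the second, the last level with $M_j^2\ge a_*\Lambda_j/n$ carries a share of $\Sigma_n(2)$ that is bounded away from zero. Its summand in $\Sigma_n(a_*)$ is larger by the factor $a_*/2>1$. ∎

## References

Arias-Castro, E., Donoho, D. L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. *IEEE Trans. Inform. Theory* **51** 2402–2425.

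Cai, T. T. (1999). Adaptive wavelet estimation: A block thresholding and oracle inequality approach. *Ann. Statist.* **27** 898–924.

Cai, T. T. and Silverman, B. W. (2001). Incorporating information on neighbouring coefficients into wavelet estimation. *Sankhyā Ser. B* **63** 127–148.

Cai, T. T. and Zhou, H. H. (2009). A data-driven block thresholding approach to wavelet estimation. *Ann. Statist.* **37** 569–595.

Coifman, R. R. and Donoho, D. L. (1995). Translation-invariant de-noising. In *Wavelets and Statistics* 125–150. Springer, New York.

Donoho, D. L. and Johnstone, I. M. (1995). Adapting to unknown smoothness via wavelet shrinkage. *J. Amer. Statist. Assoc.* **90** 1200–1224.

Donoho, D. L., Johnstone, I. M., Hoch, J. C. and Stern, A. S. (1992). Maximum entropy and the nearly black object. *J. Roy. Statist. Soc. Ser. B* **54** 41–81.

Donoho, D. L., Johnstone, I. M. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inform. Theory* **59** 3396–3433.

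Hall, P., Kerkyacharian, G. and Picard, D. (1999). On the minimax optimality of block thresholded wavelet estimators. *Statist. Sinica* **9** 33–49.

Hall, P., Penev, S., Kerkyacharian, G. and Picard, D. (1997). Numerical performance of block thresholded wavelet estimators. *Statist. Comput.* **7** 115–124.

Jeng, X. J., Cai, T. T. and Li, H. (2010). Optimal sparse segment identification with application in copy number variation analysis. *J. Amer. Statist. Assoc.* **105** 1156–1166.

Johnstone, I. M. (2019). *Gaussian Estimation: Sequence and Wavelet Models.* Book draft, Stanford Univ.

Kou, J. and Walther, G. (2019). Large-scale inference with block structure. arXiv:1907.00085.

Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. *Ann. Statist.* **33** 54–100.
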